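\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arccosh}{arccosh}
\begin{document}

\title{Exact Efficiency Bounds for Jumps of Densities on the Half-Line:\\ The Piecewise Analytic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Funke and Hirukawa (2016) estimate the jump of a density on $(0,\infty)$ at a known cutoff by truncated gamma kernels, with a mean squared error of order $n^{-4/5}$. The densities on which they try the method have pieces that are analytic in a sector around the positive axis. We find the exact local asymptotic minimax risk for such densities, assuming a known sector, a growth bound in it and positive limits at the cutoffs. If the pieces are unrelated, the risk for the jump is an explicit multiple of $(\log n)^2/n$, for any finite number of cutoffs. If there are two proportional pieces, as in their simulations, it falls to a multiple of $(\log n)/n$. The constant then contains the logarithmic mean of the two limits and the factor $\pi^2+\theta^2$, where $\theta$ is their log ratio. Differences of truncated kernel estimators attain both bounds, and the associated one-sided tests attain the local power envelope. Finally, a cutoff between unrelated pieces raises the minimax risk for the density at every fixed distance from it, whereas a cutoff between proportional pieces does not.

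\medskip
\textbf{Keywords:} analytic density; density discontinuity; exact minimax constant; logarithmic mean; power envelope; truncated kernel.

\textbf{JEL Classification Codes:} C12; C13; C14.

\textbf{MSC 2020 Codes:} 62G07; 62G10; 62C20.
\end{abstract}

\section{Introduction}

This paper determines how accurately the jump of a piecewise analytic density on $(0,\infty)$ can be estimated and tested. Such jumps are used to detect manipulation in regression discontinuity designs; see McCrary (2008), Otsu, Xu and Matsushita (2013), Cattaneo, Jansson and Ma (2020), and Bugni and Canay (2021). Funke and Hirukawa (2016, ``FH'') treat positive data by cutting the gamma kernel in two at the cutoff $c$. Their expansions give a mean squared error of order $n^{-4/5}$ for the jump $J(c)=f_+(c)-f_-(c)$, where $f_\pm(c)$ are the one-sided limits of the density $f$. They also show that, at any $x\neq c$, truncation leaves the leading bias and variance of their density estimator unchanged.

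FH's examples suggest where to look for the limits of improvement. Their theory asks for little more than two derivatives. Their simulations, however, start from a gamma or Weibull density and multiply it by different constants on the two sides of $c$. These densities, like the lognormal, extend analytically to a sector $|\arg z|<\varphi$. A sector suits positive data because it is invariant under changes of units and permits a pole at the origin. We therefore study two models. In the first, the pieces of $f$ are unrelated analytic functions on a known sector. In the second, there is one cutoff and the two pieces are proportional.

Optimality at a cutoff or boundary has mostly been studied under finite smoothness; see Armstrong and Koles\'ar (2018), Gao (2018), Bertin and Klutchnikoff (2026) and, for gamma kernels, Ouimet (2026). The closest work concerns analytic functions without jumps. Golubev and Levit (1996) find the exact pointwise risk, of order $(\log n)/n$, for densities analytic in a strip. For functions on a bounded interval, Ibragimov (2001) finds the orders of the $L_p$ risks, which show that endpoints cost a further logarithm. For regression functions analytic in an ellipse, Artiles and Levit (2003) use orthogonal polynomials to obtain the exact constant at interior points, and this constant grows toward the endpoints. To our knowledge, the exact risk for a jump is not known in either of our models.

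The paper makes three contributions. First, we obtain that risk. With one cutoff, positive limits and $\theta=\log\{f_+(c)/f_-(c)\}$, it is
\[
\frac{f_+(c)+f_-(c)}{4\pi\varphi c}\,\frac{(\log n)^2}{n}
\qquad\text{and}\qquad
\frac{\pi^2+\theta^2}{2\pi\varphi c}\,\frac{f_+(c)-f_-(c)}{\theta}\,\frac{\log n}{n}
\]
for unrelated and proportional pieces, respectively. The first formula extends to several cutoffs, a case that FH leave for future work.

Second, FH's device of subtracting two one-sided kernel estimates attains both bounds once the gamma kernel is replaced. For proportional pieces we construct two kernels whose biases cancel up to a nearly parametric remainder. The resulting one-sided tests attain the local power envelope.

Third, FH's finding that the cutoff is harmless away from $c$ carries over to efficient estimation in the second model but not in the first. With unrelated pieces and one cutoff, the minimax risk at every $x>c$ with $f(x)>0$ is multiplied by $\{1-(c/x)^{\pi/\varphi}\}^{-1/2}$.

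Section 2 treats estimation and testing of the jump, and Section 3 the density at other points. Section 4 applies the formulae to FH's examples, and Section 5 concludes. The Appendix contains all proofs.

Throughout, $T:=\frac12\log n$. We write $\cJ_\nu$ for the Bessel function of the first kind, $\Phi$ for the standard normal distribution function, and $z_\alpha:=\Phi^{-1}(1-\alpha)$. The Fourier transform is $\cF g(\omega):=\int g(v)e^{-i\omega v}dv$. The relation $a_n\sim b_n$ means that $a_n/b_n\to1$.

\section{Efficient Estimation and Inference for the Jump Size}

\subsection{Setup}

Fix known cutoffs $0=c_0<c_1<\dots<c_m<c_{m+1}=\infty$ and a known angle $\varphi\in(0,\pi]$. Let $S_\varphi:=\{z\neq0:|\arg z|<\varphi\}$.

\begin{description}
\item[Assumption 1.] $X_1,\dots,X_n$ are independent with common density $f$ on $(0,\infty)$.

\item[Assumption 2.] On each interval $(c_k,c_{k+1})$, $f$ agrees with a function $g_k$ holomorphic on $S_\varphi$, and
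\[
\|f\|:=\max_k\sup_{z\in S_\varphi}|zg_k(z)|<\infty .
\]
Moreover, $f_\pm(c_k)>0$ for $k=1,\dots,m$.

\item[Assumption 3.] There is one cutoff $c$, and $g_1=e^{\theta}g_0$ for some unknown $\theta\in\R$.
\end{description}

Assumption 1 is always in force. Let $\cP$ be the class of densities satisfying Assumption 2, and $\cR\subset\cP$ the class that also satisfies Assumption 3. Gamma densities of any shape belong to $\cP$ if $\varphi<\pi/2$. Weibull densities of shape $a$ do so if $\varphi<\pi/(2a)$, and lognormal densities do so for every $\varphi$. For $\cM\in\{\cP,\cR\}$, let $\cM(L)$ consist of the $f\in\cM$ with $\|f\|\le L$ and $f_\pm(c_k)\ge1/L$ for $k=1,\dots,m$.

We say that a parameter $\Psi(f)$ has \emph{exact risk} $V(f)r_n$ in $\cM$ if two statements hold. The first is that some estimator $\hat\Psi$ satisfies
\begin{equation}\label{upper}
\sup_{f\in\cM(L)}\left|r_n^{-1}E_f\{\hat\Psi-\Psi(f)\}^2-V(f)\right|\to0\quad\text{for every }L.
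\end{equation}
The second is that, for every $f_0\in\cM$ and $\varepsilon>0$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\ \inf_{\check\Psi}\ \sup_{f\in\cM,\ \|f-f_0\|\le\varepsilon}r_n^{-1}E_f\{\check\Psi-\Psi(f)\}^2\ge V(f_0).
\end{equation}
The infimum is over all estimators, including those that depend on $f_0$ and $\varepsilon$.

\subsection{Unrelated Pieces}

Suppose first that $c$ is the only cutoff. Put
\[
Y_j:=\frac1\varphi\log\frac{X_j}{c},\qquad \xi_j:=\frac2\pi\arccosh\big(e^{\pi|Y_j|/2}\big),
\]
and estimate the two limits by
\begin{equation}\label{bessel}
\hat f_\pm(c):=\frac1{\varphi cn}\sum_{j=1}^n\frac{T\cJ_1(T\xi_j)e^{-\xi_j^2}}{\tanh(\pi\xi_j/2)}\,\one(\pm Y_j>0).
\end{equation}
The version for several cutoffs is given in the proof of Lemma A3. In either case, $\hat J(c):=\hat f_+(c)-\hat f_-(c)$.

The risk depends on the length of each piece through $\rho_k:=(c_k/c_{k+1})^{\pi/\varphi}$. Let $M_k$ be the arithmetic-geometric mean of $1$ and $\sqrt{1-\rho_k}$. For the two outer pieces, $\rho_k=0$ and $M_k=1$.

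\paragraph{\emph{Theorem 1.}}
\textit{In the model $\cP$, the jump at $c=c_k$, $1\le k\le m$, has exact risk}
\[
\sigma_{\cP,n}^2(f):=\frac1{4\pi\varphi c}\left\{\frac{M_{k-1}^2}{1-\rho_{k-1}}f_-(c)+\frac{M_k^2}{1-\rho_k}f_+(c)\right\}\frac{(\log n)^2}{n}.
\]
\textit{It is attained by $\hat J(c)$, and $\{\hat J(c)-J(c)\}/\sigma_{\cP,n}(f)\overset{d}{\to}N(0,1)$ uniformly on $\cP(L)$.}

\medskip
As a function of $\xi$, each piece is even and analytic in a strip, so smoothing over a distance $1/T$ makes the bias negligible. Near the cutoff, $|Y|$ is of order $\xi^2$. The effective window therefore has width $T^{-2}$, which explains the squared logarithm.

\subsection{Proportional Pieces}

Under Assumption 3 the two one-sided biases need not be small. It is enough that they be equal. Cancellation across the cutoff is used by Porter (2003) in regression, and FH note it for their leading bias term when $f$ is smooth at $c$. Here it must hold to all orders and for a jump of any size.

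For $\vartheta\in\R$, put $\beta:=\vartheta/(2\pi)$. On the plane slit along $(-\infty,-1]\cup[1,\infty)$ define, with the principal branch,
\[
Q(z):=\left(\frac{1+z}{1-z}\right)^{i\beta},\qquad R(z):=\frac{Q(z)-1}{2i\beta z}-Q(z).
\]
Values at $\beta=0$ and $z=0$ are understood as limits. Let $K^\pm_\vartheta$ be the functions whose Fourier transforms are the boundary values
\begin{equation}\label{kernels}
\cF K^\pm_\vartheta(\omega)=1+e^{\mp\vartheta/2}R(\omega\mp i0).
\end{equation}
Lemma A4 shows that $K^\pm_\vartheta$ is real, bounded and supported on $\{\pm v\ge0\}$. For example, $K_0^\pm$ are the two halves of the kernel $\int_{|v|}^\infty t^{-1}\sin t\,dt$. For a set $A$ of observations, let
\[
\tilde f_\pm(c;\vartheta,A):=\frac{T}{\varphi c|A|}\sum_{j\in A}K_\vartheta^\pm(TY_j)e^{-Y_j^2}.
\]
The jump is estimated in two steps.

\begin{description}
\item[Step 1:] Let $A_1$ contain the first $\lfloor n/\log n\rfloor$ observations and $A_2$ the rest. Set $\check\theta:=\log\{\tilde f_+(c;0,A_1)/\tilde f_-(c;0,A_1)\}$ if both estimates are positive, and $\check\theta:=0$ otherwise.
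\item[Step 2:] Let $\tilde J(c)$ be $\tilde f_+(c;\check\theta,A_2)-\tilde f_-(c;\check\theta,A_2)$, clipped to $[-n,n]$.
\end{description}

\paragraph{\emph{Theorem 2.}}
\textit{In the model $\cR$, the jump has exact risk}
\[
\sigma_{\cR,n}^2(f):=\frac{\pi^2+\theta^2}{2\pi\varphi c}\;\frac{f_+(c)-f_-(c)}{\log f_+(c)-\log f_-(c)}\;\frac{\log n}{n},
\]
\textit{where the middle factor is $f(c)$ if $\theta=0$. It is attained by $\tilde J(c)$, and $\{\tilde J(c)-J(c)\}/\sigma_{\cR,n}(f)\overset{d}{\to}N(0,1)$ uniformly on $\cR(L)$.}

\medskip
The variance of a fixed pair of kernels is asymptotically linear in $f_+(c)$ and $f_-(c)$, as in FH's Theorem 1. The bound in Theorem 2 is not linear, which is why the kernels depend on a pilot estimate of $\theta$. The logarithmic mean also appears in Christoffel functions of weights with a jump (Foulqui\'e Moreno, Mart\'{\i}nez-Finkelshtein and Sousa, 2011; Nevai and Totik, 2015). That problem is the counterpart of ours with $\theta$ known. The function $Q$ is borrowed from the classical solution of singular integral equations on an interval (Tricomi, 1957).

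\subsection{The Power Envelope}

Consider testing $H_0:J(c)=0$ against $J(c)>0$ at level $\alpha\in(0,1)$. Let $U_{\cP}:=\hat J(c)/\hat\sigma_{\cP,n}$ and $U_{\cR}:=\tilde J(c)/\hat\sigma_{\cR,n}$. The standard errors replace $f_\pm(c)$ by $\max\{\hat f_\pm(c),1/n\}$, including in the formula for $\theta$.

\paragraph{\emph{Theorem 3.}}
\textit{Let $\cM\in\{\cP,\cR\}$. Then $\Pr_f(U_{\cM}>z_\alpha)\to\alpha$ uniformly over the null densities in $\cM(L)$. Suppose that $f_n,f_0\in\cM$, that $\|f_n-f_0\|\to0$, and that the jump of $f_n$ divided by $\sigma_{\cM,n}(f_0)$ tends to $\tau\in(0,\infty)$. Then}
\[
\Pr\nolimits_{f_n}(U_{\cM}>z_\alpha)\to\Phi(\tau-z_\alpha).
\]
\textit{If another test has asymptotic level $\alpha$ uniformly over the null densities $f\in\cM$ with $\|f-f_0\|\le\varepsilon$, for some $\varepsilon>0$, then the upper limit of its power at $f_n$ is at most $\Phi(\tau-z_\alpha)$.}

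\medskip
The null hypothesis in $\cP$ allows the derivatives of $f$ to jump at $c$, as FH's does. The null hypothesis in $\cR$ does not. Against the same reweighted alternatives, protection against such kinks raises the detectable jump by a factor of order $\sqrt{\log n}$.

\section{Estimation of the Density Away from the Cutoffs}

Does a cutoff make it harder to estimate the density elsewhere? FH's Theorem 2 says that it does not for the gamma kernel. For efficient estimators the answer depends on the model.

\paragraph{\emph{Theorem 4.}}
\textit{(i) In the model $\cP$ with $m\ge0$, the value $f(x)$ at a fixed $x\in(c_k,c_{k+1})$ has exact risk}
\[
\Lambda(x)\,\frac{f(x)}{2\pi\varphi x}\,\frac{\log n}{n},\qquad
\Lambda(x):=\frac{M_k}{\sqrt{\{1-(c_k/x)^{\pi/\varphi}\}\{1-(x/c_{k+1})^{\pi/\varphi}\}}}.
\]
\textit{(ii) In the model $\cR$, the exact risk at a fixed $x\ne c$ is the same expression with $\Lambda(x)$ replaced by $1$.}

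\medskip
Without cutoffs, $\Lambda\equiv1$ and we recover the constant of Golubev and Levit (1996) for $\log X$. With at least one cutoff, $\Lambda(x)>1$ for every $x$. This is clear on the outer pieces. On an inner piece, the denominator is at most $1-\sqrt{\rho_k}$, whereas $M_k\ge\sqrt{1-\rho_k}$. The factor is the counterpart of the endpoint effect in Artiles and Levit (2003). Because (\ref{lower}) applies when $f_0$ itself has no jump, the loss comes from merely allowing the pieces to differ.

\section{Two Illustrations}

FH's simulations move probability $d$ across $c$ by reweighting a density $g$ with distribution function $G$. The result lies in $\cR$ and has jump $g(c)d/[G(c)\{1-G(c)\}]$. By Theorem 3, the best limiting power is $\Phi(\tau-z_\alpha)$ when
\[
\frac{d}{G(c)\{1-G(c)\}}\sim\tau\sqrt{\frac{\pi\log n}{2\varphi c\,g(c)\,n}}
\qquad\text{or}\qquad
\frac{d}{G(c)\{1-G(c)\}}\sim\frac{\tau\log n}{\sqrt{2\pi\varphi c\,g(c)\,n}},
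\]
according as the null is taken in $\cR$ or in $\cP$. The standard error in FH's test theory is of order $n^{-1/2+q/4}$ with $q>2/5$.

For Theorem 4, take $\varphi=\pi/2$, the limiting angle for gamma densities. With one cutoff, $\Lambda(x)=x/\sqrt{x^2-c^2}$ for $x>c$, which equals $5/3$ at $x=1.25c$. FH's application has adjacent cutoffs at $120$ and $160$. For these, $\rho_k=9/16$ and $M_k\approx0.822$, so $\Lambda(x)>3.28$ at every point between them.

\section{Conclusion}

This paper has found exact asymptotic limits for estimating a jump, testing for it and estimating the rest of the density, when the pieces are analytic in a known sector. Truncated kernel estimators attain the limits for the jump, with a smoothing parameter that depends only on $n$ and $\varphi$.

The gain over FH rests on a much stronger smoothness assumption than theirs, and our kernels take negative values. The neglected terms may be only logarithmically smaller than the leading ones, so we make no claim about moderate samples. Adaptation to an unknown $\varphi$ and cutoffs of unknown location are not treated here.

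\appendix
\renewcommand{\theequation}{A\arabic{equation}}\setcounter{equation}{0}
\section{Appendix}

\subsection{Conventions and Standard Formulae}

We work with $Y=\varphi^{-1}\log(X/c)$, where $c$ is a cutoff (or $1$ if $m=0$). Its density is $p(y)=\varphi xf(x)$ with $x=ce^{\varphi y}$. Each piece of $p$ extends holomorphically to the strip $\Sigma:=\{|\operatorname{Im}y|<1\}$, where it is bounded by $\varphi\|f\|$. By Cauchy's estimate, its derivatives are bounded on $\R$. We keep the names of the models and the norm on this scale, and write $p_\pm:=p(0\pm)$. A risk for $p$ becomes a risk for $f$ on division by $(\varphi x)^2$. In upper bounds, constants $C$ and remainders are uniform on $\cM(L)$. Note that $e^{-T}=n^{-1/2}$.

\begin{description}
\item[\textit{Fourier decay.}] If $G$ is holomorphic on $\Sigma$ and $|G(\xi)|\le Ce^{-(\operatorname{Re}\xi)^2/2}$, then shifting the contour gives
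\begin{equation}\label{decay}
|\cF G(\omega)|\le C'e^{-|\omega|}.
\end{equation}

\item[\textit{Paley--Wiener bound.}] Call a real function $a$ \emph{admissible} if $\cF a$ is smooth and supported in $[-\varsigma,\varsigma]$ for some $\varsigma<1$. Then $a$ is entire and, for every $N$,
\begin{equation}\label{pw}
|a(v+iw)|\le C_Ne^{\varsigma|w|}(1+|v|)^{-N}.
\end{equation}

\item[\textit{Bessel functions.}] For $v>0$, we have $\cJ_0'=-\cJ_1$, $|\cJ_1(v)|\le C\min(v,v^{-1/2})$, and (Watson, 1944)
\begin{equation}\label{bes}
\cJ_0(v)=\frac2\pi\int_1^\infty\frac{\sin(vt)}{\sqrt{t^2-1}}dt,\qquad\int_0^\infty\frac{\cJ_1(v)^2}{v}dv=\frac12 .
\end{equation}

\item[\textit{Gauss's and Euler's integrals.}] If $M$ is the arithmetic-geometric mean of $1$ and $\sqrt{1-\rho}$, then
\begin{equation}\label{ints}
\int_0^1\frac{dt}{\sqrt{t(1-t)(1-\rho t)}}=\frac\pi M;\qquad\text{also}\quad
\int_{-1}^1\left(\frac{1+\omega}{1-\omega}\right)^{i\beta}d\omega=\frac{2\pi\beta}{\sinh\pi\beta}.
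\end{equation}
\end{description}

\subsection{Proof of Theorem 1}

We use three lemmata, which also serve for Theorems 3 and 4. After a translation and possibly the reflection $y\mapsto-y$, any piece with a finite endpoint becomes $I=[0,\ell)$ with $0<\ell\le\infty$. Its constants are $\rho=e^{-\pi\ell}$ and the corresponding mean $M$.

\paragraph{\emph{Lemma A1.}}
\textit{There are $P\in(0,\infty]$ and a holomorphic map $Z:\Sigma\to\Sigma$ with the following properties. Let $\Gamma$ be the group generated by $\xi\mapsto-\xi$ and, if $P<\infty$, by $\xi\mapsto\xi+2P$.}

\textit{(a) $Z$ is $\Gamma$-invariant, and every $\Gamma$-invariant holomorphic function on $\Sigma$ equals $\psi\circ Z$ for a holomorphic $\psi$ on $\Sigma$ with the same supremum norm.}

\textit{(b) $Z$ maps $[0,P)$ increasingly onto $I$, and there}
\[
Z'=M^{-1}\sqrt{(1-e^{-\pi Z})(1-\rho e^{\pi Z})},\qquad Z''(0)=\frac{\pi(1-\rho)}{2M^2}.
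\]
\textit{The real zeros of $Z'$ are simple and lie at the multiples of $P$. If $\ell=\infty$, then $P=\infty$ and $Z(\xi)=(2/\pi)\log\cosh(\pi\xi/2)$.}

\paragraph{\emph{Lemma A2.}}
\textit{Let $p_0\in\cM$, let $\Psi(p)$ be either $p(y_0)$ or $p_+-p_-$, and let $v_n$ be a positive multiple of $T$ or $T^2$. Suppose that for every $\eta\in(0,1)$ there are real functions $h_n$ and constants $a_1,a_2\in(1-\eta,1+\eta)$ such that:}

\textit{(i) $|h_n|\le CT^2$ on $\R$, the pieces of $h_n$ extend holomorphically to $\Sigma$ with supremum $o(\sqrt n)$, and $\cM$ is closed under multiplication by $e^{th_n}$, $t\in\R$, followed by normalization;}

\textit{(ii) whenever $p_n\in\cM$ and $\|p_n-p_0\|\to0$,}
\[
\int h_np_n=O(1),\qquad\int h_n^2p_n\sim a_1v_n,\qquad\Psi(h_np_n)\sim a_2v_n .
\]
\textit{Then (\ref{lower}) holds at $p_0$ with risk $\sigma_n^2:=v_n/n$. If $\Psi$ is the jump, the power bound of Theorem 3 holds with this $\sigma_n$.}

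\paragraph{\emph{Lemma A3.}}
\textit{Let $y_0=Z(\xi_0)$ with $\xi_0\in[0,P)$, and read $p(0)$ as $p_+$. Put}
\[
\big(v_n(p),\nu\big):=\left(\frac{p_+T^2}{2Z''(0)},\,2\right)\text{\textit{ if }}y_0=0,\qquad
\big(v_n(p),\nu\big):=\left(\frac{p(y_0)T}{\pi Z'(\xi_0)},\,1\right)\text{\textit{ if }}y_0>0 .
\]
\textit{(a) There are kernels $\cK_n$, free of $p$ and vanishing outside $I$, such that $|\cK_n|\le CT^\nu$ and}
\[
\Big\{\int\cK_np-p(y_0)\Big\}^2=O(T^{\nu-1}/n),\qquad\int\cK_n^2p=v_n(p)+o(T^\nu).
\]
\textit{(b) If $p_0(y_0)>0$, the conditions of Lemma A2 hold in $\cP$ for $\Psi(p)=p(y_0)$ and $v_n=v_n(p_0)$, with functions $h_n$ vanishing outside $I$.}

\subsubsection{Proof of Lemma A1}

The map $t=e^{\pi y}$ sends $\{0<\operatorname{Im}y<1\}$ onto the upper half-plane. The Schwarz--Christoffel integral
\[
\xi=\frac M\pi\int_1^t\frac{du}{\sqrt{u(u-1)(1-\rho u)}}
\]
sends this half-plane onto a rectangle $(0,P)\times(0,1)$, which is a half-strip if $\rho=0$. The height is $1$ by (\ref{ints}). The piece $I$ corresponds to the bottom side, and the rest of the real $y$-axis to the vertical sides.

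Let $Z$ be the inverse map. It is real on these sides, so Schwarz reflection extends it to a $\Gamma$-invariant map of $\Sigma$ onto $\Sigma$, whose fibres are the orbits of $\Gamma$. The lower corners are removable singularities. An invariant holomorphic function therefore descends to $\Sigma$. The resulting function is holomorphic away from the endpoints of $I$ and bounded near them, and so it is holomorphic. This proves (a).

Differentiating the integral gives $Z'$. Differentiating $(Z')^2$ gives the value of $Z''(0)$ and shows that $Z''(P)\ne0$ when $P<\infty$. For $\rho=0$ the integral is $(2/\pi)\arccosh\sqrt t$. $\blacksquare$

\subsubsection{Proof of Lemma A2}

Given $p_n$ as in (ii), let $p_{n,t}$ be the density proportional to $p_n\exp(th_n/\sqrt{a_1nv_n})$. The following statements hold uniformly for bounded $t$. By (i), $p_{n,t}\in\cM$, $\|p_{n,t}-p_0\|\to0$, and the tilting factor tends to $1$ uniformly. Hence, by (ii), the Fisher information about $t$ in the sample tends to $1$. The normalizing constant is $1+O\{(nv_n)^{-1/2}\}$. Expanding the exponential, with $|h_n|\le CT^2$, gives
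\begin{equation}\label{path}
\{\Psi(p_{n,t})-\Psi(p_n)\}/\sigma_n=\lambda t+o(1),\qquad\lambda:=a_2/\sqrt{a_1}.
\end{equation}

For estimation take $p_n=p_0$, and give $t$ the prior density $H^{-1}\cos^2\{\pi t/(2H)\}$ on $[-H,H]$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $t$ has Bayes risk at least $\{1+o(1)+\pi^2/H^2\}^{-1}$. Apply this to $\{\check\Psi-\Psi(p_0)\}/(\lambda\sigma_n)$ and use (\ref{path}). The lower limit of the minimax risk divided by $\sigma_n^2$ is then at least $\lambda^2/(1+\pi^2/H^2)$. Let $H\to\infty$ and $\eta\to0$.

For testing, suppose that $\Psi(p_n)/\sigma_n\to\tau$. By (\ref{path}) and continuity, there are $t_n\to t:=-\tau/\lambda$ with $\Psi(p_{n,t_n})=0$. The summands of the log likelihood ratio of $p_{n,t_n}$ to $p_n$ are uniformly small. By Lindeberg's theorem and a second-order expansion of the normalizing constant, this ratio converges under $p_n$ to $N(-t^2/2,t^2)$. The Neyman--Pearson lemma then bounds the limiting power at $p_n$ by $\Phi(\tau/\lambda-z_\alpha)$. Let $\eta\to0$. $\blacksquare$

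\subsubsection{Proof of Lemma A3}

\paragraph{Kernels.}
Let $s(\xi):=(P/\pi)\sin(\pi\xi/P)$, or $s(\xi):=\xi$ if $P=\infty$. Put
\[
\kappa(\xi):=\begin{cases}
T\cJ_1(T\xi)\chi(\xi)\one(\xi>0),\quad\chi(\xi):=e^{-\xi^2}s(\xi)/\xi,&\text{if }y_0=0,\\[4pt]
\dfrac{\sin\{T(\xi-\xi_0)\}}{\pi(\xi-\xi_0)}\chi(\xi),\quad\chi(\xi):=e^{-(\xi-\xi_0)^2}s(\xi)/s(\xi_0),&\text{if }y_0>0 .
\end{cases}
\]
For $y$ in the interior of $I$, define
\[
\cK_n(y):=\sum_{\xi\in\R:\,Z(\xi)=y}\frac{\kappa(\xi)}{|Z'(\xi)|}.
\]
When $\ell=\infty$ and $y_0=0$, this is the kernel in (\ref{bessel}).

By Lemma A1, $|s(\xi)|\le C(1+|\xi|)|Z'(\xi)|$ on $\R$, and each interval of monotonicity of $Z$ contributes one term to the sum. The Gaussian factor and the bound on $\cJ_1$ give $|\cK_n|\le CT^\nu$. They also show that the terms with $\xi\notin(0,P)$ total $O(T^{(\nu-1)/2})$, uniformly in $y$.

\paragraph{Bias.}
Let $q$ be the holomorphic extension of the piece, and put $G:=\chi\cdot(q\circ Z)$. Then $G$ satisfies (\ref{decay}), and $G(\xi_0)=p(y_0)$. A change of variable gives $\int\cK_np=\int\kappa\cdot(q\circ Z)$.

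If $y_0>0$, this integral is the Fourier inversion integral for $G(\xi_0)$ restricted to $|\omega|\le T$. The bias is therefore $O(e^{-T})$.

If $y_0=0$, integration by parts shows that the bias is $\int_0^\infty\cJ_0(T\xi)G'(\xi)d\xi$. Insert the first formula of (\ref{bes}). Its partial integrals are uniformly bounded, so the order of integration may be changed. Since $G$ is even, $\int_0^\infty G'(\xi)\sin(\omega\xi)d\xi=-\omega\cF G(\omega)/2$. The bias thus equals
\[
-\frac T\pi\int_1^\infty\frac{t\,\cF G(Tt)}{\sqrt{t^2-1}}dt=O(T^{1/2}e^{-T}).
\]

\paragraph{Second moment.}
By Minkowski's inequality, only the term with $\xi\in(0,P)$ matters. Its second moment is $\int_0^P\kappa^2p(Z)/Z'$. If $y_0=0$, this equals
\[
T^2\int_0^{TP}\frac{\cJ_1(v)^2}{v}H(v/T)dv,\qquad H(\xi):=\frac{\xi\chi(\xi)^2p(Z(\xi))}{Z'(\xi)}.
\]
The function $H$ is bounded and tends to $p_+/Z''(0)$ at $0$, uniformly in $p$. Dominated convergence and (\ref{bes}) give the claim. If $y_0>0$, the same argument applies with $\int\sin^2v/(\pi v)^2dv=1/\pi$. This proves (a).

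\paragraph{Perturbations.}
Suppose that $y_0>0$. Let $a(v):=\int w(\omega)e^{i\omega v}d\omega$, where $w$ is a smooth even probability density with compact support in $(-1,1)$. Then $a$ is admissible and $a(0)=1$. As $w$ approaches the uniform density in $L_2$, $a_1:=\pi^{-1}\int a^2$ approaches $1$. Put $A(\xi):=\sum_{\gamma\in\Gamma}a\{T(\gamma\xi-\xi_0)\}$.

Suppose that $y_0=0$. Let $w$ be a smooth radial probability density with compact support in the open unit disc of $\R^2$, and let $a(v):=\int w(\omega)e^{i\omega_1v}d\omega$. Then $a$ is even and admissible, and $a(0)=1$. By Plancherel's theorem in the plane, $a_1:=\frac12\int_0^\infty a(v)^2v\,dv=\pi\int w^2$. This approaches $1$ as $w$ approaches the uniform density. Put $A(\xi):=\sum_{j\in\mathbb Z}a\{T(\xi-2jP)\}$, keeping only $j=0$ if $P=\infty$.

In both cases $A$ is $\Gamma$-invariant, and $|A|\le Cn^{\varsigma/2}$ on $\Sigma$ by (\ref{pw}). Write $A=\psi\circ Z$ by Lemma A1. On $[0,P)$ we have $A(\xi)=a\{T(\xi-\xi_0)\}+O(T^{-N})$ for every $N$. Substitute $y=Z(\xi)$ and use $Z'(\xi)\le C\min(1,\xi)$. Dominated convergence gives
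\[
\psi(y_0)\to1,\qquad\int_I|\psi|p_n=O(T^{-\nu}),\qquad\int_I\psi^2p_n\sim a_1p_0(y_0)^2/v_n .
\]
Hence $h_n:=v_n\psi\one_I/p_0(y_0)$ satisfies (i) and (ii) of Lemma A2, with $a_2=1$. $\blacksquare$

\subsubsection{Proof of Theorem 1}

Apply Lemma A3 with $y_0=0$ to the pieces on the two sides of the cutoff. This gives kernels $\cK_n^\pm$, perturbations $h_n^\pm$ and, by Lemma A1,
\[
v_n^\pm=\frac{M^2}{1-\rho}\,\frac{p_\pm(\log n)^2}{4\pi},
\]
where $M$ and $\rho$ belong to the piece concerned. The estimator of $p_+-p_-$ is the sample mean of $\cK_n^+-\cK_n^-$. Its squared bias is $O(T/n)$. The kernels have disjoint supports and bounded means, so its variance is $\{v_n^++v_n^-+o(T^2)\}/n$. This proves (\ref{upper}). The summands are $O(T^2)$, and Lindeberg's condition therefore holds uniformly.

The functions $h_n^+-h_n^-$ satisfy the conditions of Lemma A2 for the jump, with $v_n=v_n^++v_n^-$. This proves (\ref{lower}). Division by $(\varphi c)^2$ gives the stated constant. $\blacksquare$

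\subsection{Proof of Theorem 2}

Put $S:=\sinh(\vartheta/2)$ and $D:=S/\beta$, with $D:=\pi$ at $\vartheta=0$. Define
\[
k_\vartheta:=K_\vartheta^+-K_\vartheta^-,\qquad u_\vartheta:=e^{\vartheta/2}K_\vartheta^+-e^{-\vartheta/2}K_\vartheta^- .
\]

\paragraph{\emph{Lemma A4.}}
\textit{The following statements hold uniformly for $\vartheta$ in a bounded set.}

\textit{(a) $K_\vartheta^\pm$ is real, bounded, supported on $\{\pm v\ge0\}$ and continuous on that half-line. The map $\vartheta\mapsto K^\pm_\vartheta$ is continuous into $L_2$.}

\textit{(b) $|R(\omega)|\le C|\omega|$ for $|\omega|\le1/2$, and $|\cF K_\vartheta^\pm(\omega)|\le C\big(1+\big|\log|1-|\omega||\big|\big)$ on $\R$.}

\textit{(c) $\cF k_\vartheta(\omega)=D/(i\omega)$ for $|\omega|>1$, and}
\[
\int k_\vartheta u_\vartheta=u_\vartheta(0+)-u_\vartheta(0-)=D(1+4\beta^2).
\]

\subsubsection{Proof of Lemma A4}

Write $Q=e^{i\beta l}$ with $l(z):=\log\{(1+z)/(1-z)\}$. Since $|\operatorname{Im}l|\le\pi$, the function $Q$ is bounded and $|Q-1|\le C|\beta||l|$. Near $0$, $l(z)=2z+O(z^3)$ and $(Q-1)/(i\beta)=l+O(|l|^2)$. These facts give (b).

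At infinity, $Q(z)=e^{\vartheta/2}+O(1/|z|)$ in the lower half-plane and $Q(z)=e^{-\vartheta/2}+O(1/|z|)$ in the upper one. Hence $1+e^{-\vartheta/2}R$ is $O(1/|z|)$ in the lower half-plane. Its singularities at $\pm1$ are at most logarithmic, so it belongs to the Hardy space $H^2$ there. The same holds for $1+e^{\vartheta/2}R$ in the upper half-plane. The Paley--Wiener theorem gives the supports. The kernels are real because $R(-\bar z)=\overline{R(z)}$.

For real $|\omega|>1$ we have $Q(\omega\mp i0)=e^{\pm\vartheta/2}Q(1/\omega)$, and therefore
\begin{equation}\label{outside}
\cF K_\vartheta^\pm(\omega)=1-Q(1/\omega)+\frac{Q(1/\omega)-e^{\mp\vartheta/2}}{2i\beta\omega}.
\end{equation}
For $|\omega|>2$ this is $\kappa_\pm/(i\omega)+O(\omega^{-2})$, where $\kappa_\pm:=2\beta+(1-e^{\mp\vartheta/2})/(2\beta)$. Thus $K^\pm_\vartheta-\kappa_\pm e^{-v}\one(v>0)$ has an integrable Fourier transform. It follows that $K^\pm_\vartheta$ is bounded and is continuous except for a jump $\kappa_\pm$ at $0$. Continuity in $\vartheta$ follows from dominated convergence in (\ref{kernels}). This proves (a). It also shows that the jump of $u_\vartheta$ is
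\[
e^{\vartheta/2}\kappa_+-e^{-\vartheta/2}\kappa_-=4\beta S+D=D(1+4\beta^2).
\]

By continuity, it remains to prove (c) for $\vartheta\neq0$. From (\ref{kernels}) and (\ref{outside}),
\begin{align*}
\cF k_\vartheta&=-2SR(\omega), & \cF u_\vartheta&=2S && \text{for }|\omega|<1,\\
\cF k_\vartheta&=\frac D{i\omega}, & \cF u_\vartheta&=2S\{1-Q(1/\omega)\}+\frac{DQ(1/\omega)}{i\omega} && \text{for }|\omega|>1 .
\end{align*}
Let $I_0:=\int_{-1}^1Q$ and $I_1:=\int_{-1}^1\{Q(\omega)-1\}/(i\omega)\,d\omega$. Both are real, and $I_0=2\pi/D$ by (\ref{ints}). In Plancherel's formula for $2\pi\int k_\vartheta u_\vartheta$, the range $|\omega|<1$ contributes $4S^2I_0-2SDI_1$. After the substitution $\omega\mapsto1/\omega$, the range $|\omega|>1$ contributes $2SDI_1+D^2I_0$. The terms in $I_1$ cancel, leaving
\[
\int k_\vartheta u_\vartheta=(4S^2+D^2)/D=D(1+4\beta^2).\ \blacksquare
\]

\subsubsection{Proof of Theorem 2}

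Write $p(y)=e^{\pm\theta/2}q(y)$ for $\pm y>0$, where $q$ is bounded and holomorphic on $\Sigma$. Then $q(0)=\sqrt{p_+p_-}$. On $\cR(L)$, $\theta$ is bounded. Taking $\vartheta=\theta$ in Lemma A4(c) gives
\begin{equation}\label{W}
W:=p_+\int(K^+_\theta)^2+p_-\int(K^-_\theta)^2=q(0)D(1+4\beta^2)=\frac{\pi^2+\theta^2}{\pi}\,\frac{p_+-p_-}{\theta}.
\end{equation}
We must show that the exact risk for $p_+-p_-$ is $WT/n$.

\paragraph{Bias.}
Let $\vartheta$ be nonrandom and bounded. Put $\tilde p_\pm:=\varphi c\tilde f_\pm(c;\vartheta,A)$ and $G(y):=q(y)e^{-y^2}$. By the supports of the kernels and Plancherel's theorem,
\[
E\tilde p_\pm=\frac{e^{\pm\theta/2}}{2\pi}\int\cF K^\pm_\vartheta(-\omega/T)\,\cF G(\omega)\,d\omega .
\]
By (\ref{decay}) and Lemma A4(b), the range $|\omega|>T$ contributes $O(e^{-T}\log T)$. On the remaining range, (\ref{kernels}) yields
\begin{equation}\label{bias}
E\tilde p_\pm=p_\pm+e^{\pm(\theta-\vartheta)/2}b_n+O(n^{-1/2}\log T),
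\end{equation}
where
\[
b_n:=\frac1{2\pi}\int_{-T}^TR(-\omega/T)\cF G(\omega)d\omega=O(1/T).
\]
The same $b_n$ appears on both sides of the cutoff. The bias of $\tilde p_+-\tilde p_-$ is therefore $O(|\theta-\vartheta|/T+n^{-1/2}\log T)$.

\paragraph{Variance.}
For bounded $\vartheta$ the kernels lie in a compact subset of $L_2$. The substitution $v=Ty$ thus gives, uniformly,
\begin{equation}\label{var}
|A|\operatorname{Var}(\tilde p_+-\tilde p_-)=T\Big\{p_+\int(K^+_\vartheta)^2+p_-\int(K^-_\vartheta)^2+o(1)\Big\}.
\end{equation}
Likewise, each $\tilde p_\pm$ has variance $O(T/|A|)$.

\paragraph{The pilot.}
For $\vartheta=0$, (\ref{bias}) reads $E\tilde p_\pm=e^{\pm\theta/2}\{q(0)+b_n\}+O(n^{-1/2}\log T)$. The logarithm of the ratio of these means is $\theta+O(n^{-1/2}\log T)$. Let $\Omega$ be the event that both pilot estimates are within a factor $2$ of their means. The summands are $O(T)$, so Hoeffding's inequality gives $\Pr(\Omega^c)\le4\exp\{-n/(CT^3)\}$. Because of the clipping, $\Omega^c$ makes a negligible contribution to the risk.

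On $\Omega$, $\check\theta$ is bounded and the clipping is inactive for large $n$. The variance bound gives
\begin{equation}\label{pilot}
E\{(\check\theta-\theta)^2\one_\Omega\}=O(T^2/n).
\end{equation}
Now condition on the pilot sample. On $\Omega$, the squared conditional bias has expectation $O\{(\log T)^2/n\}=o(T/n)$. By (\ref{var}), (\ref{pilot}) and continuity in $\vartheta$, the conditional variance multiplied by $n/T$ is bounded and differs from $W$ by $o_p(1)$. This proves (\ref{upper}). Lindeberg's theorem, applied conditionally, gives uniform asymptotic normality.

\paragraph{Lower bound.}
Let $\theta$, $D$, $W$ and $p_\pm$ now refer to $p_0$. Choose an admissible function with integral $1$, and let $a_0$ be its primitive vanishing at $-\infty$. The function $\one(v>0)-a_0(v)$ decreases rapidly, and its Fourier transform is $1/(i\omega)$ for $|\omega|>1$. By Lemma A4(c), the Fourier transform of $k_\theta-D\{\one(v>0)-a_0\}$ is supported in $[-1,1]$. This function can therefore be approximated in $L_2$ by an admissible $a$. The approximation is also uniform, since the error has its spectrum in $[-1,1]$. Thus
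\[
h(v):=D\{\one(v>0)-a_0(v)\}+a(v)
\]
can be made arbitrarily close to $k_\theta$ in both norms.

Put $h_n(y):=Th(Ty)$. This is a multiple of $\one(y>0)$ plus one entire function, so tilting by it preserves $\cR$. By (\ref{pw}), its pieces are $O(Tn^{\varsigma/2})$ on $\Sigma$ for some $\varsigma<1$. If $\|p_n-p_0\|\to0$, then $\int h_np_n=O(1)$ and
\[
\frac1T\int h_n^2p_n\to p_+\int_0^\infty h^2+p_-\int_{-\infty}^0h^2,\qquad
\frac{\Psi(h_np_n)}T\to p_+h(0+)-p_-h(0-).
\]
For $h=k_\theta$, both right-hand sides equal $W$ by (\ref{W}) and Lemma A4(c). Hence Lemma A2 applies with $v_n=WT$. $\blacksquare$

\subsection{Proof of Theorem 3}

By Lemma A3(a), $\hat f_\pm(c)$ is uniformly consistent. Hence $\hat\sigma_{\cM,n}/\sigma_{\cM,n}(f)\to1$ in probability, uniformly on $\cM(L)$. The limits for size and power follow from the uniform normal limits in Theorems 1 and 2. The proofs of those theorems verify the conditions of Lemma A2 for the jump, and that lemma gives the bound for all other tests. $\blacksquare$

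\subsection{Proof of Theorem 4}

\paragraph{(i) Unrelated pieces.}
Let $y_0$ correspond to $x$, and suppose that $m\ge1$. Lemma A1 gives $1/Z'(\xi_0)=\Lambda(x)$. By Lemma A3(a), the sample mean of $\cK_n$ has risk $\{\Lambda(x)p(y_0)/\pi+o(1)\}T/n$. Lemmata A2 and A3(b) give the matching lower bound when $p_0(y_0)>0$, and there is nothing to prove otherwise. For $m=0$, the proof of Lemma A3 applies on the whole line with $Z(\xi)=\xi$, $s\equiv1$ and trivial $\Gamma$.

\paragraph{(ii) Proportional pieces.}
The perturbations used for $m=0$ are entire, so they preserve $\cR$. They give the lower bound because $p_0$ is continuous at $y_0\ne0$.

For the upper bound, average
\[
\frac{\sin\{T(Y_j-y_0)\}}{\pi(Y_j-y_0)}\,e^{-(Y_j-y_0)^2}\,e^{\check\theta(\sgn y_0-\sgn Y_j)/2}
\]
over $A_2$, and clip the result to $[-n,n]$. Condition on a pilot sample in $\Omega$. The variance is $\{p(y_0)/\pi+o(1)\}T/n$, as before. If $\check\theta=\theta$, the bias is $O(e^{-T})$ by (\ref{decay}). In general, the bias has a further term equal to $O(|\check\theta-\theta|)$ times
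\[
\int_{\sgn y\neq\sgn y_0}\frac{\sin\{T(y-y_0)\}}{\pi(y-y_0)}e^{-(y-y_0)^2}q(y)\,dy .
\]
On this range $|y-y_0|\ge|y_0|$, so integration by parts shows that the integral is $O(1/T)$. By (\ref{pilot}), the expected squared bias is $O(1/n)$. The event $\Omega^c$ is negligible as in the proof of Theorem 2, and (\ref{upper}) follows. $\blacksquare$

\end{document}
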